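# SEVEN MICROPHONES REPLACE THE TRACKER: IDENTIFYING A GENERIC SOUND FIELD FROM UNKNOWN ARRAY POSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A moving microphone array can recover a room's sound field, but the guarantees for such arrays assume that a tracker reports where each snapshot was taken. We remove the tracker. Consider a rigid array of $m$ microphones, not all on one line, in a convex polyhedral room that contains a ball four array diameters wide. Every position and orientation is unknown. For $m\ge7$, the noiseless snapshots from any set of poses of positive measure determine a generic analytic field, or a generic pure tone: any analytic field that reproduces them is locally an isometric copy of it. For fields of $K$ modes in a known room, with $K$ above a large threshold set by the room and the array, $K/(m-6)+O_m(1)$ generic snapshots determine almost every field up to the room's symmetries. Fewer than $K/(m-6)$ do not, and with six microphones no finite number does. Under Gaussian noise, with independent poses of known density, the maximum-likelihood risk in that model falls inversely with observation time. Finally we treat an array that cannot rotate. When it explores a large enough region, its full set of snapshots determines almost every field of sufficiently many modes, among analytic fields and up to translation, exactly when its offsets generate a dense subgroup of space. Five generic microphones have this property, and no planar array has it.

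## 1 INTRODUCTION

A snapshot is normally useless until someone says where it was taken. Anonymous (2027) shows that moving a rigid array of $m$ microphones makes all $K$ modal coefficients of a room identifiable, with risk falling as $1/T$ in the number $T$ of snapshots. That theory takes the positions as given, and its experiment surveys every one of them. The survey is a serious cost. Its errors leave a risk floor in that paper's simulations, and they are one reason a moving array can lose to a static one on hardware (Deppisch et al., 2025).

This paper asks whether the survey is needed at all. An untracked snapshot supplies $m$ numbers and introduces six unknowns, so a count suggests that $m-6$ numbers remain for the field. The count proves nothing. It does not exclude a distorted field, recorded along a correspondingly distorted path, that gives the same data. Such distortions exist. For a planar grid held at fixed orientation, which is the design of Anonymous (2027), they form an infinite-dimensional family however large $m$ is (Proposition 2).

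The observation behind our results is that the array is itself a ruler. Once it can turn, even slightly, its snapshots reveal which poses keep a given microphone at the same point. The distance between two microphones then forces every distortion to be an isometry. Under the standing assumptions of Section 3, we prove the following.

- For $m\ge7$, an arbitrarily small open set of unknown poses determines a generic field up to a local isometric copy, with no modal basis and no model of the motion (Theorem 1). For a generic field of sufficiently many modes it also determines the room, as the smallest convex polyhedron consistent with the data (Corollary 1).
- For large $K$, the number of generic untracked snapshots needed is $K/(m-6)$ up to an additive constant depending only on $m$. Seven microphones need $K$ or $K+1$, and six never suffice (Proposition 1 and Theorem 2).
- For large $K$, the $1/T$ rate survives at every noise level when the unobserved poses are independent with a known density (Theorem 3).
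- At fixed orientation and over a large enough region, recovery without a modal basis is decided by the group that the offsets generate (Proposition 2 and Theorem 4).

## 2 Related work

**Motion with a tracker.** The sampling theory of Unnikrishnan & Vetterli (2013), the estimators of Katzberg et al. (2017) and the risk formula of Anonymous (2027) all use known sensor positions. The unknown field then enters linearly. Without the positions the problem is nonlinear, and a rank computation no longer gives uniqueness.

**Sampling at unknown locations.** Earlier uniqueness results replace the locations by other information. Salgia & Kumar (2018) use the order of the samples along a line and a statistical model of their spacing. Elhami et al. (2018) constrain the sampling trajectory. Unlabeled sensing draws the locations from a known finite set (Unnikrishnan et al., 2018; Dokmanić, 2018). In Theorems 1 and 2 the poses range freely over a continuum, and the only constraint is that the array is rigid. Tomography with unknown view angles (Basu & Bresler, 2000) is a precedent of this kind for a different measurement.

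**Arrays that locate themselves.** Magnetometer arrays support odometry and simultaneous mapping from the local variation of the field (Edridge & Kok, 2026). Li et al. (2026) give a tracker-free method for freehand photoacoustic imaging, and Guffroy et al. (2026) localize microphone arrays from acoustic reflections. The idea that an array can stand in for a tracker belongs to this algorithmic literature. We know of no earlier theorem giving uniqueness of a scalar field, the minimal number of sensors or the number of snapshots when every pose is unknown.

**Borrowed methods.** Sontag (2002) bounds the number of generic experiments that identify an analytic model when the experiments are known. Here each experiment carries its own unknowns. Differentiating a supposed family of alternative explanations, and spending one more sample to pass from local to global uniqueness, are familiar from secant varieties (Chiantini & Ciliberto, 2006). We count functional relations by their lowest Taylor terms, as web geometry does (Chern & Griffiths, 1978). Lemma 6 is a local relative of the theorem of Beckman & Quarles (1953). Section 5 is a continuous form of shotgun assembly (Mossel & Ross, 2019). Its proof combines the dimension counts of embedding theory (Sauer et al., 1991) with an extremal set in the spirit of Hamidoune (1996).

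## 3 Setup

The room $\Omega\subset\mathbb R^3$ is a bounded open convex polyhedron with orthonormal Neumann modes $\varphi_k$ and eigenvalues $\lambda_1\le\lambda_2\le\cdots$. The $K$-mode fields $u_c=\sum_{k\le K}c_k\varphi_k$, with $c\in\mathbb R^K$, form the space $V_K$. The array is a known set $L=\{p_1,\dots,p_m\}$ of distinct labelled offsets, with $p_1=0$ and diameter $\ell$.

A pose is a rigid motion $g=(x,R)$ acting by $gp=x+Rp$, where $R\in SO(3)$. The admissible poses form the open set $\mathcal D=\{g:gL\subset\Omega\}$. The snapshot of a field $u$ at pose $g$ is
$$F_u(g)=\big(u(gp_1),\dots,u(gp_m)\big).$$
For $u=u_c$ we write $F_c(g)=\Phi(g)c$. The *cloud* of a field is the set of all its snapshots, with no poses attached. A *competitor* is any real-analytic function $\tilde u$ on any open set $\tilde\Omega\subset\mathbb R^3$, and its cloud uses all poses with $gL\subset\tilde\Omega$. A *symmetric image* of $u$ is $u\circ\Psi$, where $\Psi$ is one of the finitely many isometries mapping $\Omega$ onto itself.

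**Standing assumptions for Section 4.** The array is not collinear, and $\Omega$ contains a closed ball of radius $2\ell$.

Under these assumptions $\mathcal D$ is connected, because for each $R$ the admissible $x$ form a convex set containing the centre of the ball. "Almost every" refers to Lebesgue measure, so it implies probability one under a Gaussian prior. The threshold $K_0$ depends only on $\Omega$ and $L$ and is fixed by Lemmas 2(a) and 7.

## 4 How rigidity replaces tracking

**Proposition 1 (Pose obstruction).** *Let $K\ge K_0$ and $T(m-6)<K$, which holds for every $T$ if $m\le6$. For almost every $(c,g_1,\dots,g_T)$, a continuum of other coefficient vectors produces the same $T$ snapshots at suitable poses.*

*Proof.* The data map
$$\mathcal F_T(c,g_1,\dots,g_T)=\big(F_c(g_1),\dots,F_c(g_T)\big)$$
is analytic, so its rank is locally constant almost everywhere. There its fibres are manifolds tangent to the kernel of its differential. A coefficient direction $v$ extends to a kernel vector exactly when it lies in
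$$W_T=\{v:\Phi(g_t)v\in\operatorname{range}dF_c(g_t)\text{ for all }t\le T\}.\tag{1}$$
By Lemmas 1 and 2(a), $dF_c(g_t)$ has rank $\min(m,6)$ almost everywhere. So (1) imposes fewer than $K$ linear conditions, and $c$ is not constant on the fibre. □

The converse needs a genericity condition, since a constant field, for example, says nothing about the pose. Let $j_gu$ be the $m$-tuple of Taylor polynomials of degree $105$ of $u\circ g$ at $p_1,\dots,p_m$. We treat two classes of fields. For general analytic fields, $\mathcal J$ is the space of all such tuples. For *pure tones*, meaning real solutions of $\Delta u+\kappa^2u=0$ with a fixed $\kappa$, $\mathcal J$ is the subspace of tuples that come from local solutions.

**Theorem 1 (Rigidity without tracking).** *Let $m\ge7$. For either class there is a nonzero polynomial $Q$ on $\mathcal J$, depending only on $L$ and the class, with the following property. Let $u$ be a field of that class on $\Omega$ with $Q(j_gu)\ne0$ for at least one $g\in\mathcal D$. If the cloud of a competitor $\tilde u$ contains $F_u(g)$ for a set of poses $g$ of positive measure, then*
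$$u=\tilde u\circ\Psi\quad\text{on a nonempty open subset of }\Omega$$
*for some isometry $\Psi$ of $\mathbb R^3$. For $K\ge K_0$, almost every $u\in V_K$ satisfies the hypothesis.*

When $\tilde\Omega$ is convex, analyticity extends the identity to all of $\Omega\cap\Psi^{-1}\tilde\Omega$. The hypothesis is also generic for pure tones. Solutions in $\Omega$ realize all of $\mathcal J$ by Runge approximation (Lax, 1956), and almost every member of a finite-dimensional space that realizes $\mathcal J$ satisfies it.

The proof has two parts. A competitor induces a correspondence between true and alleged poses. Suppose that, for an open set of fields, this correspondence failed to respect rotations about a microphone. Perturbing the field would then produce more linear relations among functions of three variables than a Taylor count allows. So the correspondence respects those rotations and descends to maps of physical space. These maps preserve one distance, which forces them to be isometries.

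**Corollary 1 (The room is determined too).** *Let $m\ge7$ and $K\ge K_0$. The following holds for almost every $u\in V_K$. If the competitor in Theorem 1 is a finite sum of Neumann modes of a bounded convex polyhedron $\tilde\Omega$, then $\Psi(\Omega)\subset\tilde\Omega$ and $u=\tilde u\circ\Psi$ on all of $\Omega$. In particular, if $\tilde\Omega=\Omega$, then $\tilde u$ is a symmetric image of $u$.*

The inclusion can be strict, since a box and its field can be doubled by reflection in a wall.

**Theorem 2 (Snapshot count).** *Let $m\ge7$, $K\ge K_0$ and*
$$T\ \ge\ 1+\min\Big\{K,\ \Big\lceil\frac K{m-6}\Big\rceil+m^8\Big\}.$$
*For almost every $(c,g_1,\dots,g_T)\in\mathbb R^K\times\mathcal D^T$, every field in $V_K$ that produces the same $T$ snapshots, at any admissible poses, is a symmetric image of $u_c$.*

Together with Proposition 1, this says that losing the tracker costs six microphones per snapshot and, to leading order in $K$, nothing more. A freely turning $4\times4$ grid needs $K/10+O(1)$ snapshots. The conclusion holds almost surely whenever the field and the poses have a joint density, and the estimator need not know that density.

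**Theorem 3 (Untracked rate, trace form).** *Let $m\ge7$, $K\ge K_0$ and $\sigma>0$. Observe $y_t=\Phi(g_t)c+\varepsilon_t$, where the unobserved poses are independent draws from a known density on $\mathcal D$ and the noise is independent $\mathcal N(0,\sigma^2I_m)$. Let $\hat c$ maximize the likelihood over a closed ball centred at zero. For almost every $c$ in that ball, the Fisher information $\mathcal I(c)$ of one snapshot is positive definite, and*
$$T\ \mathbb E\min_\Psi\|u_{\hat c}\circ\Psi-u_c\|_{L^2(\Omega)}^2\ \longrightarrow\ \operatorname{tr}\mathcal I(c)^{-1},$$
*where $\Psi$ ranges over the symmetries of the room.*

## 5 Fixed orientation and the arithmetic of the array

Now let the array only translate, so that $F_u(x)=(u(x+p_i))_{i\le m}$. These poses have measure zero in $\mathcal D$, and Theorem 1 does not apply. Let $G\subset\mathbb R^3$ be the additive group generated by $L$.

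**Proposition 2 (Warp obstruction).** *Suppose $G$ is not dense and $u$ is analytic and nonconstant on $\Omega$. There are analytic diffeomorphisms $\psi$ of $\mathbb R^3$, arbitrarily close to the identity, such that $\tilde u=u\circ\psi^{-1}$ satisfies $F_{\tilde u}(\psi(x))=F_u(x)$ at every admissible $x$, yet $\tilde u$ is not a translate of $u$ on any nonempty open set.*

*Proof.* Since $G$ is not dense, some $\zeta\ne0$ has $\zeta\cdot G\subset2\pi\mathbb Z$. Choose $e$ with $\partial_eu\not\equiv0$, and for small $\epsilon\in\mathbb R^4$ put
$$\psi(x)=x+\sum_{j=1}^4\epsilon_j\sin(j\,\zeta\cdot x)\,e.$$
Then $\psi(x+p_i)=\psi(x)+p_i$, so the snapshots agree. The derivatives of $\tilde u$ in the four parameters are $-(\partial_e\tilde u)\sin(j\,\zeta\cdot\psi^{-1})$, which are linearly independent on every ball. Translates of $u$ have only three parameters. Hence, on a given ball, $\tilde u$ is a translate of $u$ only for a null set of $\epsilon$. It is enough to consider countably many balls. □

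**Theorem 4 (Dense offsets suffice).** *Suppose $G$ is dense. There is a radius $\rho$, depending only on $L$, with the following property. Let $D$ be a nonempty open set with $\overline D+L\subset\Omega$. For all sufficiently large $K$ and almost every $u\in V_K$, suppose that*
$$F_{\tilde u}(\tilde D)=F_u(D),$$
*where $\tilde D$ is a connected open set containing a ball of radius $\rho$ and $\tilde u$ is analytic on $\tilde D+L$. Then $\tilde u$ is a translate of $u$ on a nonempty open set.*

The radius scales with the array, so a small enough copy of the array works in any room. The group is never dense if $m\le4$, if the array is planar, or if it lies on a lattice. By Kronecker's theorem it is dense for almost every array of five microphones. A grid at fixed orientation can therefore be rescued only by prior knowledge that excludes the warped fields.

## 6 Discussion

In the limits studied here, a tracker supplies nothing that the array cannot infer. Seven microphones suffice when the array may turn, and five suitably placed ones when it may not. Rotation adds unknowns, but it also removes the ambiguity of regular grids.

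The results have definite limits. The threshold $K_0$ is not explicit, and our route to it needs more than a million modes, because it prescribes Taylor data of degree $105$. Nothing is proved for the fifty modes simulated by Anonymous (2027). The constants $105$ and $m^8$ are not optimized. Theorems 1, 2 and 4 concern exact data and generic fields, and Corollary 1 uses analytic continuation. Theorem 3 gives a finite constant at each $K$ but no bound on its growth. A bound on that growth and an efficient reconstruction algorithm are the main open problems.

## A Proofs for Section 4

We use repeatedly that an analytic function on a connected manifold vanishes either identically or only on a null set. The modes are analytic in $\Omega$ and, by reflection, smooth up to the interior of each facet. By convexity they lie in $H^2(\Omega)$ (Grisvard, 1985), so they are bounded.

### A.1 Three tools

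Write $\pi_i(g)=gp_i$. In the frame of the array, an infinitesimal motion $(v,w)$ gives microphone $i$ the velocity $v+w\times p_i$. So $\ker d\pi_j$ consists of the rotations about microphone $j$, and for $i\ne j$,
$$d\pi_i(\ker d\pi_j)\text{ is the plane orthogonal to }gp_i-gp_j.\tag{2}$$
Row $i$ of $dF_u(g)$ is $(\gamma_i,\,p_i\times\gamma_i)$, where $\gamma_i=R^\top\nabla u(gp_i)$.

**Lemma 1 (Rank).** *For almost every $(\gamma_1,\dots,\gamma_m)$ these rows have rank $\min(m,6)$.*

*Proof.* Row $i$ ranges over the annihilator $E_i$ of $\ker d\pi_i$. By the theorem of Rado (1942), the largest rank obtained by choosing one vector from each $E_i$ is
$$\min_{J\subset\{1,\dots,m\}}\Big(\dim\sum_{i\in J}E_i+m-|J|\Big).$$
The dimension is $3$ for one index and at least $5$ for two or more. It is $6$ for all indices together, because $L$ is not collinear. So the minimum is $\min(m,6)$. □

**Lemma 2 (Modes are locally arbitrary).** *Fix an integer $n$. For all large $K$:*

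*(a) fields in $V_K$ realize arbitrary Taylor polynomials of degree $n$ at a given finite set of points of $\Omega$;*

*(b) given a compact $Z\subset\Omega$, they realize arbitrary values on every set of at most $n$ points of $Z$.*

*Proof.* We may take $Z$ convex, with nonempty interior, and containing the given points. Multiply a polynomial by a cutoff in $C_c^\infty(\Omega)$ equal to one near $Z$. The product lies in the domain of every power of the Neumann Laplacian. By interior elliptic regularity its modal truncations converge to it, with all derivatives, on $Z$. So there are linear maps $S_K$ from the polynomials of any fixed degree into $V_K$ that converge to the identity in every $C^k(Z)$.

Polynomials of high enough degree realize the data in (a), and surjectivity is an open condition. This proves (a).

For (b), Kergin interpolation at $n$ nodes of $Z$ is a projection $\mathcal K$ from $C^{n-1}(Z)$ onto the polynomials of degree less than $n$. It preserves the values at the nodes, and its norm is bounded independently of them (Micchelli & Milman, 1980). For large $K$, $\mathcal KS_K$ is therefore invertible on those polynomials for every choice of nodes. Those polynomials take arbitrary values at $n$ distinct points. □

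We take $K_0$ large enough that (a) holds with $n=105$ at the microphones of one admissible pose.

**Lemma 3 (Overlap).** *Let $f:M\to\mathbb R^k$ and $f':M'\to\mathbb R^k$ be analytic maps from manifolds of the same dimension $N$, with $f$ an immersion almost everywhere. Let $O\subset M\times M'$ be open. Suppose that for a set of $a\in M$ of positive measure there is $(a,a')\in O$ with $f(a)=f'(a')$. Then there is an analytic diffeomorphism $\chi$ between nonempty open subsets of $M$ and $M'$, with graph in $O$, such that $f=f'\circ\chi$.*

*Proof.* By the area formula, the image of the set where $f'$ has rank less than $N$ has zero $N$-dimensional Hausdorff measure. Its preimage under $f$ is therefore null. So we may restrict to pairs at which both maps are immersions.

Cover those pairs by countably many products $B\times B'\subset O$ on whose factors $f$ and $f'$ are embeddings. For one product, the set $\{a\in B:f(a)\in f'(B')\}$ has positive measure. Near a density point of this set, the local analytic equations of $f'(B')$, composed with $f$, vanish on a set of positive measure and hence identically. There we take $\chi=(f'|_{B'})^{-1}\circ f$. □

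### A.2 Rigidity

Put $r=105$. For $\kappa\ge0$, let $\mathcal H$ be the space of degree-$r$ Taylor polynomials at $0$ of solutions of $\Delta v+\kappa^2v=0$. The lowest homogeneous part of an element of $\mathcal H$ is harmonic. The spherical waves of orders $0,\dots,r$ give a basis, so $\dim\mathcal H=(r+1)^2$.

**Lemma 4 (Few relations).** *Let $h_0,\dots,h_n:(\mathbb R^6,0)\to(\mathbb R^3,0)$ be analytic submersions, with $n\le7$. Suppose that, at the origin, $\ker dh_0\ne\ker dh_j$ for $j\ge1$, and $dh_j(\ker dh_l)$ is a plane for distinct $j,l\ge1$. Let $a_0,\dots,a_n$ be analytic and nonzero at the origin. Then some $V\in\mathcal H$ admits no polynomials $P_1,\dots,P_n$ with*
$$a_0\,(V\circ h_0)=\sum_{j=1}^na_j\,(P_j\circ h_j)+O(|\xi|^{r+1}).\tag{3}$$

*Proof.* We may take $\deg P_j\le r$. We show that the solutions $(V,P_1,\dots,P_n)$ of (3) form a space of dimension at most $105(r+1)$, which is less than $\dim\mathcal H$.

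Filter that space by the lowest degree $s$ occurring in the tuple. The degree-$s$ parts satisfy
$$a_0(0)\,V^{(s)}\circ dh_0=\sum_ja_j(0)\,P_j^{(s)}\circ dh_j,\tag{4}$$
with $V^{(s)}$ harmonic. It suffices to bound the dimension of the solutions of (4) by $105$ for each $s\le r$.

Choose $X_j\in\ker dh_j\setminus\ker dh_0$ and differentiate (4) along $X_1,\dots,X_n$. This annihilates the right side, so $V^{(s)}$ is killed by a fixed product of $n$ nonzero directional derivatives. On harmonic forms of a given degree, one directional derivative has a kernel of dimension at most $2$, namely the harmonic forms in the other two variables. So $V^{(s)}$ lies in a space of dimension at most $14$.

Now suppose that $V^{(s)}$ and $P_1^{(s)},\dots,P_{j-1}^{(s)}$ vanish. The same differentiation shows that $P_j^{(s)}$ is killed by every product of $e=n-j$ derivatives, with one direction taken from each plane $dh_j(\ker dh_l)$, $l>j$. Choose two such products so that no direction in the first is parallel to a direction in the second. Two nonparallel derivatives have a common kernel of dimension one in each degree. Moreover, for constant-coefficient operators, $\partial$ maps $\ker(\partial A)\cap\ker B$ into $\ker A\cap\ker B$ with kernel $\ker\partial\cap\ker B$. By induction, the common kernel of the two products has dimension at most $e^2$ in each degree.

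The total is at most $14+\sum_{e=0}^6e^2=105$. □

**Lemma 5 (Rotations about a microphone are respected).** *Let $m\ge7$. There are a nonzero polynomial $Q$ on $\mathcal J$ and a set $I$ of at least two microphones with the following property. If $j_gu\in\mathcal J$ and $Q(j_gu)\ne0$, then $dF_u(g)$ has rank $6$. If also $F_u=F_{\tilde u}\circ\chi$ near $g$, for a competitor $\tilde u$ and a local analytic diffeomorphism $\chi$, then*
$$\ker d(\pi_i\circ\chi)=\ker d\pi_i\quad\text{at }g,\text{ for all }i\in I.$$

*Proof.* *A normal vector.* The $m\ge7$ rows $(\gamma_i,p_i\times\gamma_i)$ are dependent over the field of rational functions of $\gamma$. Let $I$ be a minimal dependent set, so that $2\le|I|\le7$. Clearing denominators gives nonzero polynomials $a_j(\gamma)$ with
$$\sum_{j\in I}a_j(\gamma)\,(\gamma_j,\,p_j\times\gamma_j)=0.\tag{5}$$

*The bad set.* Composing $u$ and $\tilde u$ with rigid motions, we may assume that $g$ and $\chi(g)$ are the identity. Use exponential coordinates $\xi\in\mathbb R^6$ there. Call a tuple $U\in\mathcal J$ *bad* if there are an index $i\in I$, polynomials $\tilde U_j$ of degree at most $r$, and a polynomial map $\chi$ of degree at most $r$, with $\chi(0)=0$ and $d\chi(0)$ invertible, such that for all $j\in I$,
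$$U_j\circ\pi_j=\tilde U_j\circ\pi_j\circ\chi+O(|\xi|^{r+1}),\tag{6}$$
$$\ker d\pi_i(0)\ne\ker d(\pi_j\circ\chi)(0).\tag{7}$$
These are polynomial equations and inequations in finitely many coefficients. By the Tarski–Seidenberg theorem the bad set is semialgebraic.

*The bad set has empty interior in $\mathcal J$.* Suppose otherwise. A semialgebraic surjection has a semialgebraic section, and such a section is smooth on a dense open set (Bochnak et al., 1998). So on some open set of tuples $U$, the index $i$ is fixed and $(\tilde U,\chi)$ depends smoothly on $U$. Gradients are unconstrained in both classes, so we can fix a tuple in that set at which no $a_j(\gamma)$ vanishes. Evaluating (5) on the gradients of the polynomials $U_j$ at the pose $\xi$ gives analytic functions $a_j(\xi)$, nonzero at $0$, with
$$\sum_{j\in I}a_j\,d(U_j\circ\pi_j)=0.\tag{8}$$

Take any $V\in\mathcal H$, recentred at $p_i$. For general fields use $\kappa=0$. Perturb $U_i$ in the direction $V$ and leave the other components fixed. This perturbation stays in $\mathcal J$. Let $P_j$ and $\dot\chi$ be the resulting derivatives of $\tilde U_j$ and $\chi$, and put $\eta=(d\chi)^{-1}\dot\chi$, so that $\eta(0)=0$. Differentiating (6) gives
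$$\delta_{ij}\,V\circ\pi_i=P_j\circ\pi_j\circ\chi+d(\tilde U_j\circ\pi_j\circ\chi)[\eta]+O(|\xi|^{r+1}).$$
By (6), the differential on the right differs from $d(U_j\circ\pi_j)$ by $O(|\xi|^r)$. Since $\eta(0)=0$, we may replace one by the other. Multiplying by $a_j$, summing and using (8) yields
$$a_i\,(V\circ\pi_i)=\sum_{j\in I}a_j\,(P_j\circ\pi_j\circ\chi)+O(|\xi|^{r+1}).$$
This holds for every $V\in\mathcal H$. It contradicts Lemma 4, whose hypotheses follow from (7) and (2).

*Conclusion.* A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. Let $Q$ be the product of that polynomial, a nonzero $6\times6$ minor from Lemma 1, and the factors $|\gamma_j\times(p_i-p_j)|^2$ for $i\ne j$.

Suppose $Q(j_gu)\ne0$. The Taylor polynomials of $u$, $\tilde u$ and $\chi$ satisfy (6), so (7) must fail. Thus for each $i\in I$ there is $j\in I$ with $\ker d\pi_i=\ker d(\pi_j\circ\chi)$. The differential of $u\circ\pi_j=\tilde u\circ\pi_j\circ\chi$ vanishes on this kernel. If $j\ne i$, then (2) makes $\gamma_j$ parallel to $p_i-p_j$, which $Q$ excludes. So $j=i$. □

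**Lemma 6 (One distance forces an isometry).** *Let $\Psi$ and $\Psi'$ be analytic local diffeomorphisms of $\mathbb R^3$, and let $\delta>0$. Suppose that $|\Psi'(z+\delta n)-\Psi(z)|=\delta$ for all $z$ in a ball and all $n$ in a nonempty open subset of the unit sphere. Then $\Psi$ is the restriction of an isometry on that ball.*

*Proof.* We may take the set of directions connected. Let $A=d\Psi(z)$. Hold $z+\delta n$ fixed and move $z$ on the sphere about it. This shows that $\Psi'(z+\delta n)-\Psi(z)$ is orthogonal to $Aw$ for every $w\perp n$. Hence, with a constant sign $\epsilon$,
$$\Psi'(z+\delta n)=\Psi(z)+\delta f(z,n),\qquad f(z,n)=\epsilon\,\frac{A^{-\top}n}{|A^{-\top}n|}.$$
The left side is stationary when $(z,n)$ moves in the direction $(\delta w,-w)$ with $w\perp n$. Therefore
$$Aw+\delta\,\partial_zf[w]=\partial_nf[w].$$
For fixed $z$, the function $f$ and these derivatives are analytic in $n$ on the whole sphere, so the identity holds for every $n$ and every $w\perp n$. Under $n\mapsto-n$ the term $\partial_zf[w]$ changes sign and the other two do not. Adding the two identities gives $Aw=\partial_nf[w]$.

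Take for $n$ and $w$ orthogonal right singular vectors of $A$, with singular values $s_k$ and $s_l$. The identity becomes $s_l=\epsilon s_k/s_l$. So $\epsilon=1$ and $s_l^2=s_k$ for all $k\ne l$, which forces every singular value to be one. A smooth map with orthogonal differential on a ball is the restriction of an isometry. □

*Proof of Theorem 1.* Take $Q$ from Lemma 5. The function $g\mapsto Q(j_gu)$ is analytic on the connected set $\mathcal D$, so it is nonzero almost everywhere. In particular $F_u$ is an immersion almost everywhere. Lemma 3 gives a local diffeomorphism $\chi$ with $F_u=F_{\tilde u}\circ\chi$, and we shrink its domain so that $Q(j_gu)\ne0$ throughout.

By Lemma 5, for $i\in I$ the map $\pi_i\circ\chi$ is locally constant on the fibres of $\pi_i$. So locally $\chi(g)p_i=\Psi_i(gp_i)$, and $\Psi_i$ is a local diffeomorphism because $\pi_i\circ\chi$ is a submersion. Take distinct $i,j\in I$. The pair $(gp_i,gp_j)$ ranges over an open set of pairs at distance $|p_i-p_j|$, and $\chi(g)$ is a rigid motion. By Lemma 6, $\Psi_i$ is locally an isometry $\Psi$. Finally,
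$$u(gp_i)=\tilde u(\chi(g)p_i)=\tilde u(\Psi(gp_i)).$$

For the last assertion, Lemma 2(a) makes $c\mapsto j_gu_c$ surjective at one pose. So $Q(j_gu_c)$ is a nonzero polynomial in $c$. □

### A.3 Walls

For a plane $\Sigma$ that meets $\Omega$ and has normal $n$, put
$$V_\Sigma=\{u\in V_K:\ \partial_n\Delta^ju=0\text{ on }\Sigma\cap\Omega\text{ for all }j\ge0\}.$$

**Lemma 7 (No interior mirror).** *For all large $K$, almost every $u\in V_K$ lies in no $V_\Sigma$.*

*Proof.* The space $V_\Sigma$ is invariant under $\Delta$, so it is spanned by eigenfunctions. By Green's formula, each of them restricts to a Neumann eigenfunction on either side of $\Sigma$. Both restrictions are injective by analyticity. So the Neumann Laplacian of $\Omega\setminus\Sigma$ has at least $2\dim V_\Sigma$ eigenvalues at most $\lambda_K$.

Further Neumann cuts can only increase this count. Cut along a grid of cubes with a small fixed side $h$. By Weyl's law, the cubes contained in $\Omega\setminus\Sigma$ contribute at most $(1+o(1))K$. There are $O(h^{-2})$ other cubes meeting $\Omega$. Cut them into $O(h\lambda_K^{3/2})=O(hK)$ subcubes of diameter less than $\pi/\sqrt{\lambda_K}$. Each subcube meets $\Omega\setminus\Sigma$ in at most two convex pieces. The first nonzero Neumann eigenvalue of a convex set is at least $\pi^2/\mathrm{diam}^2$ (Payne & Weinberger, 1960; Bebendorf, 2003), so each piece contributes one eigenvalue. Hence, uniformly in $\Sigma$,
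$$2\dim V_\Sigma\le(1+O(h)+o(1))K.$$
For large $K$, every $V_\Sigma$ therefore has codimension at least $4$.

Given a plane, choose four independent functionals $u\mapsto\partial_n\Delta^ju(z)$ among those defining $V_\Sigma$, and continue them smoothly to nearby planes. Planes have three parameters, so the pairs $(u,\Sigma)$ at which all four vanish form a manifold of dimension $K-1$. Its projection to $V_K$ is null. Countably many such neighbourhoods cover the planes meeting $\Omega$. □

*Proof of Corollary 1.* Let $u$ satisfy the hypothesis of Theorem 1 and lie in no $V_\Sigma$. The identity $u=\tilde u\circ\Psi$ extends to the convex set $\Omega\cap\Psi^{-1}\tilde\Omega$. If $\Omega\not\subset\Psi^{-1}\tilde\Omega$, then an open piece of a facet of $\Psi^{-1}\tilde\Omega$ lies inside $\Omega$. Every $\Delta^j\tilde u$ satisfies the Neumann condition, so $\partial_n\Delta^ju$ vanishes on that piece. By analyticity $u\in V_\Sigma$ for the plane of the facet, a contradiction. If $\tilde\Omega=\Omega$, equality of volumes gives $\Psi(\Omega)=\Omega$. □

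Call $c$ *good* if $u_c$ has the two properties used in this proof. Almost every $c$ is good.

### A.4 The snapshot count

**Lemma 8 (Every microphone counts).** *Let $W$ be a finite-dimensional space of analytic functions on $\Omega$ with $\dim W>m^8$. For almost every $g\in\mathcal D$, the map $w\mapsto F_w(g)$ sends $W$ onto $\mathbb R^m$.*

*Proof.* Otherwise the map is surjective at no pose. Let $I$ be a minimal set of microphones whose evaluation functionals on $W$ are dependent at every pose. At almost every pose, each proper subset of them is independent. Near such a pose, Cramer's rule gives analytic, nowhere vanishing coefficients with
$$\sum_{i\in I}a_i(g)\,w(gp_i)=0\qquad\text{for all }w\in W.\tag{9}$$

Take $x$ near the centre of the ball of radius $2\ell$, take rotations $R$ and $R'$, and form the points
$$z_{ij}=x+Rp_i+R'p_j,\qquad i,j\in I.$$
For fixed $j$ they are microphones of the admissible pose $(x+R'p_j,R)$. For fixed $i$ they are microphones of $(x+Rp_i,R')$. For almost every choice of $(x,R,R')$, a relation (9) holds near each of these poses, and no nonzero $R(p_i-p_k)$ is parallel to a nonzero $R'(p_j-p_l)$.

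Put $s_0=(m-1)^2$. Vanishing to order $s_0$ at all the $z_{ij}$ imposes at most $m^2\binom{s_0+2}3\le m^8$ conditions, so some nonzero $w\in W$ does so. Let $s\ge s_0$ be its least order of vanishing among these points. Let $P\ne0$ be its Taylor form of degree $s$ at a point $z_{ij}$ where that order is attained.

Take the degree-$s$ terms of (9) at the pose $(x+R'p_j,R)$. Differentiate once along a vector of $\ker d\pi_k$ for each $k\in I\setminus\{i\}$. By (2), $P$ is killed by the ideal $\mathfrak a=\prod_k\mathfrak p_k$ of constant-coefficient operators, where $\mathfrak p_k$ is generated by the derivatives orthogonal to $R(p_i-p_k)$. The other pose through $z_{ij}$ gives an ideal $\mathfrak b=\prod_l\mathfrak q_l$ in the same way.

Each sum $\mathfrak p_k+\mathfrak q_l$ contains all first derivatives. Also
$$\prod_{k,l}(\mathfrak p_k+\mathfrak q_l)\subset\mathfrak a+\mathfrak b,$$
because each term of the expanded product contains either every $\mathfrak p_k$ or every $\mathfrak q_l$. So all derivatives of order $s_0$ kill $P$. Since $s\ge s_0$, this gives $P=0$, a contradiction. □

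We use the following consequence of Cramer's rule twice.

(∗) *If a family of homogeneous linear equations in $v\in\mathbb R^K$, with coefficients analytic in $c\in\mathbb R^K$, has a nonzero solution for a set of $c$ of positive measure, then near almost every $c$ it has an analytic, nowhere vanishing solution $v(c)$.*

Indeed, all its $K\times K$ minors then vanish identically, and its rank is maximal on an open set of full measure.

*Proof of Theorem 2.* *No direction is hidden at every pose.* Let $W_\infty(c)$ be the space of $v$ for which all $7\times7$ minors of the matrix $[\,dF_c(g)\ \ \Phi(g)v\,]$ vanish at all $g\in\mathcal D$. We claim that $W_\infty(c)=0$ for almost every $c$.

Otherwise (∗) gives a nonconstant curve $c(s)$ that starts at a good point and satisfies $\dot c\in W_\infty(c)$. Near a pose where $dF_{c(0)}$ has rank $6$, the equation
$$dF_{c(s)}(g)\,\dot g=-\Phi(g)\,\dot c(s)$$
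has a unique analytic solution $\dot g$ for small $s$. Along its flow $F_{c(s)}(g(s))$ is constant. So the cloud of $u_{c(s)}$ contains $F_{c(0)}(g)$ for an open set of $g$. By Corollary 1, each $u_{c(s)}$ is a symmetric image of $u_{c(0)}$. There are only finitely many of these, which proves the claim.

*Local uniqueness.* Fix a good $c$ with $W_\infty(c)=0$, and choose the poses one at a time. Consider the spaces $W_t$ of (1), starting from $W_0=\mathbb R^K$. If $\dim W_t>m^8$, then by Lemma 8 almost every next pose lowers the dimension by $m-6$. If $W_t\ne0$, almost every next pose lowers it by at least one, because for a nonzero $v\in W_t$ some minor above is a nonzero analytic function of $g$. Hence $W_{T_0}=0$ for suitable poses, where
$$T_0=\min\{K,\ \lceil K/(m-6)\rceil+m^8\}.$$
These poses can be chosen with each $dF_c(g_t)$ injective. So $\mathcal F_{T_0}$ is an immersion at one point, and hence almost everywhere. The same is then true of $\mathcal F_{T_0+1}$.

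*Global uniqueness.* It suffices to treat $T=T_0+1$. Suppose the conclusion fails on a set of positive measure. Apply Lemma 3 with $f=f'=\mathcal F_T$, taking for $O$ the pairs in which $u_{c'}$ is not a symmetric image of $u_c$. We obtain a local diffeomorphism
$$(c,g_1,\dots,g_T)\mapsto(c',g_1',\dots,g_T')$$
that preserves the data and has graph in $O$. Choose a point of its domain at which $c$ is good and $\mathcal F_{T_0}$ is an immersion at $(c',g_1',\dots,g_{T_0}')$. Both conditions hold almost everywhere.

Now move $g_T$ alone. The first $T_0$ snapshots do not change, so local injectivity of $\mathcal F_{T_0}$ keeps $c'$ fixed. The cloud of $u_{c'}$ thus contains $F_c(g_T)$ for an open set of $g_T$. By Corollary 1, $u_{c'}$ is a symmetric image of $u_c$, contrary to the definition of $O$. □

### A.5 The rate

*Proof of Theorem 3.* Let $\mu$ be the law of the poses. One snapshot has density
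$$f_c(y)=\int\mathcal N(y;\Phi(g)c,\sigma^2I_m)\,d\mu(g),$$
which is positive and analytic in $c$ because $\Phi$ is bounded.

*Identifiability.* Suppose $c$ is good and $f_{c'}=f_c$. The Gaussian characteristic function has no zeros, so $F_c(g)$ and $F_{c'}(g)$ have the same law. Then $F_c(g)$ lies in the cloud of $u_{c'}$ for $\mu$-almost every $g$. By Corollary 1, $u_{c'}$ is a symmetric image of $u_c$.

For each symmetry $\Psi$, consider the set of $c$ for which $u_c\circ\Psi$ lies in $V_K$ and has snapshot density $f_c$. It is defined by analytic equations, so it is null or all of $\mathbb R^K$. The symmetries of the second kind form a finite group $H$, which acts orthogonally on $\mathbb R^K$ and preserves the likelihood. For almost every $c$, we have $f_{c'}=f_c$ exactly when $c'\in Hc$.

*Nonsingularity.* The kernel of $\mathcal I(c)$ consists of the $v$ with $\partial_vf_c(y)=0$ for all $y$. If it were nonzero on a set of positive measure, (∗) would give a nonconstant curve through a good point along which $f_c$ is constant. This contradicts the preceding step.

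*Asymptotics.* Replace $\hat c$ by the point of $H\hat c$ nearest to $c$, which is again a maximizer. Uniformly on the parameter ball, the log-density and each of its derivatives in the parameter are bounded by polynomials in $|y|$. Sobolev embedding in the parameter and the Marcinkiewicz–Zygmund inequality then show that the average log-likelihood differs from its mean, in $C^2$ of the ball, by $O(T^{-1/2})$ in every $L^q$.

The mean is maximized exactly on $Hc$ and has Hessian $-\mathcal I(c)$ at $c$. So, outside an event of probability $O(T^{-2})$, $\hat c$ lies in a small fixed ball about $c$ on which the empirical Hessian is at most $-\mathcal I(c)/2$. Let $Z_T$ be the average score at $c$. Outside that event the score equation gives $|\hat c-c|\le C|Z_T|$, and expanding it gives
$$\sqrt T(\hat c-c)=\mathcal I(c)^{-1}\sqrt T\,Z_T+o_P(1).$$
The variables $T|\hat c-c|^2$ have bounded second moments. The central limit theorem therefore yields $T\,\mathbb E|\hat c-c|^2\to\operatorname{tr}\mathcal I(c)^{-1}$.

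Finally, for almost every $c$, a symmetry that fixes $u_c$ fixes every element of $V_K$. So the minimum over $\Psi$ in the theorem equals $|\hat c-c|^2$ when $\hat c$ is close to $c$, and it never exceeds $|\hat c-c|^2$. □

## B Proof of Theorem 4

A dense group $G$ has rank $n\ge4$, so $m\ge5$. For a finite nonempty subset $C$ of a coset of $G$, define
$$b(C)=|C+L|-|C|-3.$$

### B.1 An extremal patch

In a torsion-free abelian group $|C+L|\ge|C|+m-1$, so $b(C)\ge1$ and $|C+L|-|C|\le4b(C)$.

Choose $n$ offsets that are independent over $\mathbb Z$. For each such offset $p$, the set $(C+p)\setminus C$ has a point on every line $z+\mathbb Zp$ that meets $C$. The Loomis–Whitney inequality says that the product of the $n$ line counts is at least $|C|^{n-1}$. Hence
$$b(C)\ge\tfrac14|C|^{1-1/n}.\tag{10}$$

Write $jL$ for the $j$-fold sumset. Its size is unbounded and grows polynomially in $j$, so some $C_*=jL$ has $b(C_*)<|C_*|/4$. Among nonempty $C\subset G$ with $|C|\le|C_*|$, minimize $b(C)/|C|$. Let $\Gamma$ be a minimizer of least size, translated to contain $0$. It has three properties.

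1. If $q\ge2$ nonempty sets $C_1,\dots,C_q$, each inside a coset, have total size $|\Gamma|$, then $\sum_jb(C_j)>b(\Gamma)$. Indeed, each smaller set has a strictly larger ratio.
2. $\Gamma$ is connected under the relation $(\gamma+L)\cap(\gamma'+L)\ne\emptyset$. A splitting into two unrelated parts would give $b(\Gamma)=b(C_1)+b(C_2)+3$, against property 1.
3. $\Gamma$ meets $\Gamma+p$ for every $p\in L$, because $|\Gamma+L|-|\Gamma|\le4b(\Gamma)<|\Gamma|$.

### B.2 Generic fields have few coincidences

**Lemma 9.** *Fix $N$. For all large $K$ and almost every $u\in V_K$, there is a null set $\mathcal E\subset D$ with the following property. Let $S\subset D$ have at most $N$ points, not all in $\mathcal E$, and let $S_1,\dots,S_q$ be its nonempty intersections with the cosets of $G$. Then the number of distinct values of $u$ on $S+L$ satisfies*
$$|u(S+L)|\ \ge\ |S+L|-3(q-1)\ =\ |S|+3+\sum_jb(S_j).\tag{11}$$

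*Proof.* Fix sets $C_1,\dots,C_q\subset G$, each containing $0$, of total size at most $N$. Fix a partition of the disjoint union of the sets $C_j+L$ into blocks. Let $e$ be the number of points minus the number of blocks, and suppose $e>3(q-1)$.

Consider the tuples $(c,x_1,\dots,x_q)$ for which $x_j+C_j\subset D$, the sets $x_j+C_j+L$ are pairwise disjoint, and $u_c$ is constant on each block. By Lemma 2(b), the last condition consists of $e$ independent linear equations in $c$. So these tuples form a manifold of dimension $K+3q-e<K+3$, or the empty set, and its projection to $(c,x_1)$ is null.

There are countably many choices of sets and partitions. Any violation of (11) arises from one of them, with $x_1$ any prescribed point of $S$. Fubini's theorem finishes the proof. □

We fix $N\ge\max(2,|\Gamma|)$ and $\rho$ below, in terms of $L$ alone. Let $u$ be as in Lemma 9, and let $B\subset\tilde D$ be a ball of radius $\rho$.

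For a two-point set $S$, the right side of (11) exceeds $m$. So a position outside $\mathcal E$ shares its snapshot with no other position in $D$. In particular $F_u$ has rank $3$ somewhere, and $F_u(D)$ has positive three-dimensional Hausdorff measure. Since the two sets of snapshots are equal, $F_{\tilde u}$ has rank $3$ somewhere, and hence almost everywhere on the connected set $\tilde D$.

The set $F_u(\mathcal E)$ has zero three-dimensional measure, so $F_{\tilde u}(x)\notin F_u(\mathcal E)$ for almost every $x\in\tilde D$. For such $x$ there is a unique $\chi(x)\in D$ with $F_u(\chi(x))=F_{\tilde u}(x)$. The map $\chi$ is bounded and measurable, and its values lie outside $\mathcal E$.

### B.3 The competitor has no short period

We claim that for almost every $x$ with $x+\Gamma\subset B$, the snapshots $F_{\tilde u}(x+\gamma)$, $\gamma\in\Gamma$, are distinct.

Otherwise, by analyticity and the convexity of $B$, the map $F_{\tilde u}$ has a nonzero period $t\in\Gamma-\Gamma$ on $B$. Choose $x$ within $\ell$ of the centre of $B$ with $F_{\tilde u}(x)\notin F_u(\mathcal E)$. Let $s_j$ be the number of distinct snapshots of $\tilde u$ on $x+jL$. The group $G/\mathbb Zt$ has rank $n-1$, so $s_j\le Aj^{n-1}$ for $j\ge1$, with $A$ depending only on $L$.

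Let $S$ contain one preimage in $D$ of each of these $s_j$ snapshots. Every value of $u$ on $S+L$ is a value of $\tilde u$ on $x+(j+1)L$. Since $p_1=0$, it is the first coordinate of one of $s_{j+1}$ snapshots. By (11), (10) and the subadditivity of $s\mapsto s^{1-1/n}$,
$$s_{j+1}\ge s_j+\tfrac14s_j^{1-1/n}.$$
It follows that $s_{j+1}^{1/n}\ge s_j^{1/n}+1/(8n)$, so $s_j\ge(j/8n)^n$.

The two bounds conflict at an index $j_0$ depending only on $L$. The argument is valid up to that index once $N\ge|j_0L|$ and $\rho>(j_0+2)\ell$, which we now require. This proves the claim.

### B.4 Every patch is assembled correctly

Take $x$ as in the claim, with $\chi$ defined on $x+\Gamma$, and put $S=\chi(x+\Gamma)$. Then $|S|=|\Gamma|$, and $u(S+L)=\tilde u(x+\Gamma+L)$. By (11),
$$|\Gamma|+3+b(\Gamma)=|\Gamma+L|\ \ge\ |u(S+L)|\ \ge\ |\Gamma|+3+\sum_jb(S_j).$$
Property 1 forces $q=1$. In that case (11) says that $u$ is injective on $S+L$.

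If $\gamma+p=\gamma'+p'$, then $u$ takes the same value at $\chi(x+\gamma)+p$ and at $\chi(x+\gamma')+p'$, so these two points coincide. Put $h(z)=\chi(z)-z$. We have shown that $h(x+\gamma)=h(x+\gamma')$, and by property 2, $h$ is constant on $x+\Gamma$.

Require also $\rho>8\ell+\operatorname{diam}\Gamma$. By property 3,
$$h(z+p)=h(z)\qquad\text{for all }p\in L\tag{12}$$
and almost every $z$ within $8\ell$ of the centre of $B$.

Let $t\in G$ have $|t|\le\ell$, and write it as a sum of vectors $\pm p_i$. By the Steinitz lemma, vectors in $\mathbb R^3$ of length at most $\ell$ that sum to zero can be ordered with all partial sums of length at most $3\ell$ (Grinberg & Sevast'yanov, 1980). Apply this to the summands together with $-t$, and shift the order cyclically so that $-t$ comes last. This orders the summands of $t$ with partial sums of length at most $6\ell$. Iterating (12) gives $h(z+t)=h(z)$ for almost every $z$ within $\ell$ of the centre.

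These vectors $t$ are dense in the ball of radius $\ell$. Translation is continuous in $L^1_{\mathrm{loc}}$, so $h$ equals a constant $a$ almost everywhere near the centre of $B$. By continuity $F_{\tilde u}(z)=F_u(z+a)$ there, and the first coordinate gives $\tilde u(z)=u(z+a)$. □
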